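# Rank-Regularized Least Squares with Momentum — Sharp Convergence Exponents at Local Minimizers

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how far the asymptotic $O(1/t^2)$ rate stated by Zhang and Liu for accelerated singular value hard thresholding can be improved on their model problem, rank-regularized least squares. We consider step sizes $s<1/L$ and runs that converge to a local minimizer. Without momentum, the objective converges linearly. With momentum, the error is $O(t^{-12})$ for the non-monotone method and $O(t^{-8})$ for the monotone method. Neither exponent can be raised, even when the loss is strongly convex and the limit is a global minimizer. With the safeguard coefficient of Beck and Teboulle, the sharp monotone exponent is $4$. For underdetermined designs and an explicit range of overestimated ranks, the non-monotone error has exact order $t^{-12}$ from almost every start of that rank near a solution that survives thresholding.

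## 1 Introduction

A rank penalty produces solutions of exactly low rank, and its proximal map costs one singular value decomposition. We study the problem

$$\min_{X\in\mathbb R^{n\times k}} F(X)=g(X)+\lambda\,\mathrm{rank}(X),\qquad g(X)=\|Y-DX\|_F^2,\tag{1}$$

where $D\in\mathbb R^{d\times n}$, $Y\in\mathbb R^{d\times k}$ and $\lambda>0$. Building on the $\ell_0$ methods of Yang and Yu (2020), Zhang and Liu (2023) combine proximal gradient descent with Nesterov momentum and a support projection of the singular values. They state an asymptotic $O(1/t^2)$ rate for a non-monotone and a monotone version. Their argument treats a fixed singular value support as a subspace. For example, it uses that rank-$r$ truncation never increases the distance to a rank-$r$ matrix, which fails when $\mathrm{diag}(3,2)$ is truncated and compared with $\mathrm{diag}(0,2)$. We therefore do not rely on their rate theorems.

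The closest local results give linear rates. Liang et al. (2016) prove linear convergence of inertial methods, including for rank penalties, under assumptions that isolate the minimizer. Liang et al. (2017) show that FISTA is locally slower than proximal gradient descent, with both rates linear. Wang and Peypouquet (2025) give a linear rate for the monotone method on strongly convex problems. Near non-isolated minimizers, linear rates are known without momentum (Rebjock and Boumal, 2023) and with non-vanishing damping (Gupta and Wojtowytsch, 2024; Feng and Yuan, 2026). For vanishing damping, Aujol et al. (2024) give polynomial upper bounds on convex problems with quadratic growth.

Our analysis builds on three earlier observations. Nesterov momentum acts as friction $3/t$ (Su et al., 2016). Iterates drift along a manifold of minimizers (Gupta and Wojtowytsch, 2024). Extrapolation can push iterates off a curved manifold (Bareilles and Iutzeler, 2020). We show that their interaction determines the exact exponents for (1). For $s<1/L$, our contributions are as follows:

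- Along every run of the non-monotone method that converges to a local minimizer, $t^{12}$ times the error has a finite limit. This limit is positive in a $2\times2$ example that converges to a global minimizer. Under the rank conditions of Theorem 2.6, it is positive for almost every nearby start.
- Every run of the monotone method that converges to a local minimizer has error $O(t^{-8})$. For each integer $m\ge1$ we construct an instance with error $\Theta(t^{-8-4/m})$.
- With the coefficient of Beck and Teboulle (2009), the corresponding rates are $O(t^{-4})$ and $\Theta(t^{-4-8/m})$.

We do not claim that every run converges, and we do not treat saddle limits or other losses.

## 2 Algorithms and Rate Analysis

Superscripts index matrix iterates. We write $\sigma_i$ for the $i$-th largest singular value, $X^\dagger$ for the pseudoinverse, and $\mathcal M_r$ for the manifold of rank-$r$ matrices. The map $P_r$ keeps the $r$ largest singular values, and $H_\theta$ deletes those that are at most $\theta$. Throughout, $D\neq0$ and

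$$L=2\sigma_1(D)^2,\qquad 0<s<1/L,\qquad \theta=\sqrt{2\lambda s},\qquad A=2sD^\top D.$$

Constants may depend on the instance and the run.

Zhang and Liu also require $s\le2\lambda/G^2$, where $G$ bounds $\sigma_1(\nabla g)$. Since $\nabla g$ is unbounded, we read this condition along the run:

$$s\,\sigma_1(\nabla g(X))\le\theta\quad\text{wherever the algorithm evaluates } g\text{ or }\nabla g.\tag{2}$$

Our upper bounds do not need (2). All our lower bounds satisfy it.

### 2.1 Proximal Gradient Descent near a Manifold of Minimizers

**Algorithm 1.** Iterate $X^{t+1}=H_\theta(X^t-s\nabla g(X^t))$.

A rank-$r$ matrix is a local minimizer of $F$ exactly when it is a local minimizer of $g$ on $\mathcal M_r$. The following coordinates are used for all three algorithms.

**Lemma 2.1.** *Let $X^*$ be a local minimizer of rank $r\ge1$. The map $\Phi(X)=P_r(X-s\nabla g(X))$ is analytic near $X^*$. There is an analytic chart $X=\psi(p,z)$ of $\mathcal M_r$, centered at $X^*$, in which*

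$$\Phi(p,z)=(p,J(p)z)+O(|z|^2),\qquad 2s\big(g(p,z)-g(X^*)\big)=z^\top(I-J(p))z+O(|z|^3).\tag{3}$$

*Here $J(p)$ is symmetric and analytic, and $0\prec J(p)\prec I$.*

We call $\mathcal S=\{z=0\}$ the manifold of minimizers.

**Theorem 2.2.** *If Algorithm 1 converges to a local minimizer $X^*$, then $F(X^t)-F(X^*)=O(\kappa^t)$ for some $\kappa<1$.*

This baseline is the usual consequence of a Morse–Bott structure (Rebjock and Boumal, 2023).

### 2.2 Non-monotone Accelerated Proximal Gradient Descent: Exponent 12

Let $\alpha_0=1$ and, for $t\ge1$, define

$$\alpha_t=\frac{1+\sqrt{1+4\alpha_{t-1}^2}}2,\qquad \beta_t=\frac{\alpha_{t-1}-1}{\alpha_t},\qquad \nu_t=\Big(\frac{\alpha_{t-1}}{\alpha_t}\Big)^{\omega},\quad \omega\in\{1,2\}.$$

Both accelerated methods start from $Z^1=X^1=X^0$ and compute

$$\begin{aligned}U^t&=X^t+\beta_t(X^t-X^{t-1})+\nu_t(Z^t-X^t),\\ V^t&=P_{\mathrm{rank}(Z^t)}(U^t),\qquad Z^{t+1}=H_\theta(V^t-s\nabla g(V^t)).\end{aligned}\tag{4}$$

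The candidate $Z^{t+1}$ is then *accepted* ($X^{t+1}=Z^{t+1}$) or *rejected* ($X^{t+1}=X^t$). We count $Z^1$ as accepted.

**Algorithm 2.** Iterate (4) and accept every candidate.

**Algorithm 3.** Iterate (4) and accept exactly when $F(Z^{t+1})\le F(X^t)$.

A run *converges to* $X^*$ if both $X^t$ and $Z^t$ do. Put $(\mu_t,\gamma_t)=(\beta_t,\beta_t)$ if $Z^t$ was accepted, and $(\mu_t,\gamma_t)=(\nu_t,\nu_t-1)$ otherwise. Then

$$U^t=X^t+\mu_t(Z^t-X^{t-1})=Z^t+\gamma_t(Z^t-X^{t-1}).$$

The accumulated damping is $\pi_t=\mu_2\cdots\mu_{t-1}$, with $\pi_2=1$. In the chart of Lemma 2.1, write

$$Z^t=(p_t,z_t),\qquad X^t=(\bar p_t,x_t),\qquad w_t=p_t-\bar p_{t-1}.$$

**Lemma 2.3.** *If Algorithm 2 or 3 converges to a nonzero local minimizer, then $w_t/\pi_t$ has a finite limit $w_\infty$, and $|z_t|+|x_t|=O(\pi_t^2)$.*

The gradient does not slow motion along $\mathcal S$, so that motion decays only like $\pi_t$. On a curved $\mathcal S$, extrapolation misses the manifold by order $\pi_t^2$, which costs $\pi_t^4$ in the objective. For Algorithm 2, $\pi_t$ has order $t^{-3}$.

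**Theorem 2.4.** *If Algorithm 2 converges to a local minimizer $X^*$, then*

$$c_\infty=\lim_{t\to\infty}t^{12}\big(F(X^t)-F(X^*)\big)$$

*exists and is finite. If $\mathcal S$ is affine near $X^*$, the objective converges linearly.*

**Theorem 2.5.** *Let $D=\mathrm{diag}(1/4,1/5)$, $Y=I_2$, $\lambda=1$ and $s=1/2$. With $v=(1,1)^\top/\sqrt2$ and $v_\perp=(1,-1)^\top/\sqrt2$, set*

$$X^0=D^{-1}vv^\top+\varepsilon(I-D^2)^{-1}Dv_\perp v_\perp^\top.$$

*For every sufficiently small $\varepsilon\ne0$, Algorithm 2 satisfies (2), converges to a global minimizer, and has $c_\infty>0$.*

From this starting point, Algorithm 1 reaches a global minimizer in one step. The example uses a repeated singular value of $Y$. The next theorem needs no such coincidence. It concerns an overestimated rank, the natural initialization for a method whose rank can only shrink.

**Theorem 2.6.** *Suppose $\mathrm{rank}(D)=d$, $\mathrm{rank}(Y)=q\ge1$, and*

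$$q<r<\min\{k,\ q+n-d\}.$$

*Let $\mathcal S_r=\{X\in\mathcal M_r:DX=Y\}$. Every $X^*\in\mathcal S_r$ with $\sigma_r(X^*)>\theta$ has a neighborhood in $\mathcal M_r$ from which Algorithm 2 satisfies (2) and converges to a point of $\mathcal S_r$. For almost every $X^0$ in this neighborhood, $c_\infty>0$.*

These limits are local minimizers of $F$ with zero loss. Suitable points $X^*$ exist whenever $\theta<\sigma_q(D^\dagger Y)$.

### 2.3 Monotone Accelerated Proximal Gradient Descent: Exponents 8 and 4

For $\omega=2$ we have $\nu_t=(\alpha_t-1)/\alpha_t$, the coefficient printed by Zhang and Liu. For $\omega=1$ we obtain the coefficient of Beck and Teboulle (2009). In both cases a rejection damps the drift less than an acceptance does.

**Theorem 2.7.** *If Algorithm 3 converges to a local minimizer $X^*$, then $F(X^t)-F(X^*)=O(t^{-4\omega})$. If $\mathcal S$ is affine near $X^*$, the objective converges linearly.*

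**Theorem 2.8.** *Let $\omega\in\{1,2\}$, let $m\ge1$ be an integer, and take $\lambda=1$ and $s=1/2$. There are square diagonal matrices $D,Y$, with $D$ invertible and $L=1/8$, and a starting point such that Algorithm 3 satisfies (2), converges to a global minimizer $X^*$, and has*

$$F(X^t)-F(X^*)=\Theta\big(t^{-4\omega-4(3-\omega)/m}\big).$$

*In particular, the exponent $4\omega$ in Theorem 2.7 cannot be increased.*

The dimension depends on $m$. The run eventually accepts exactly one candidate in every $m$. Finitely many auxiliary singular values steer it into this pattern and are then removed by thresholding, after which the pattern sustains itself. All proofs are in the appendices.

## A Proofs for Subsection 2.1

We use the standard geometry of $\mathcal M_r$ (Absil et al., 2013). The normal space at $X$ consists of the matrices $N$ with $X^\top N=0$ and $NX^\top=0$. Let $\mathcal P$ denote orthogonal projection onto the tangent space. The second fundamental form is

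$$\mathrm{II}_X(\xi,\eta)=(I-XX^\dagger)(\xi X^\dagger\eta+\eta X^\dagger\xi)(I-X^\dagger X).\tag{5}$$

The map $P_r$ is analytic where $\sigma_r>\sigma_{r+1}$, and its derivative at a point of $\mathcal M_r$ is $\mathcal P$. The residual $U-P_r(U)$ is normal at $P_r(U)$.

**Proof of Lemma 2.1.**

*Step 1: the minimizers form a manifold.* We use the reduced-rank regression decomposition (Izenman, 1975); see Josz and Ouyang (2026) for related growth results. Let the columns of $Q$ be an orthonormal basis of the row space of $X$, and write $X=(M+D^\dagger YQ)Q^\top$. With $C_Y=Y^\top DD^\dagger Y$,

$$g(X)=\|Y\|_F^2-\mathrm{tr}(Q^\top C_YQ)+\|DM\|_F^2.$$

At $X^*$, therefore, $DM=0$ and the row space is invariant under $C_Y$. Rotate $\mathbb R^k$ so that $C_Y=\mathrm{diag}(c_i)$ and this space is spanned by the first $r$ coordinates. Taking $Q=\binom IE(I+E^\top E)^{-1/2}$ makes $(M,E)$ an analytic chart, and

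$$-\mathrm{tr}(Q^\top C_YQ)=\text{const}+\sum_{i>r\ge j}(c_j-c_i)E_{ij}^2+O(\|E\|^4).$$

Minimality gives $c_j\ge c_i$ in this sum. If $E$ is supported on the pairs with $c_i=c_j$, the columns of $\binom IE$ are eigenvectors with eigenvalues $c_1,\dots,c_r$. The trace is then exactly constant.

This support condition and $DM=0$ define a submanifold $\mathcal S$ on which $g$ is constant. Its points near $X^*$ are local minimizers. Its tangent space equals the kernel of the Hessian at $X^*$. The same holds nearby, because the rank of the Hessian is lower semicontinuous.

*Step 2: the spectral gap.* At $S\in\mathcal S$, the matrix $N=-s\nabla g(S)$ is normal, and the Hessian of $sg$ on $\mathcal M_r$ is

$$K(\xi,\eta)=\langle\xi,A\eta\rangle-\langle N,\mathrm{II}_S(\xi,\eta)\rangle.$$

If $N\ne0$, let $(u',v')$ be a top singular pair of $N$, and let $(u,v)$ be an $r$-th singular pair of $S$. Applying $K\succeq0$ to $\xi=(u'v^\top+uv'^\top)/\sqrt2$ gives $\sigma_1(N)/\sigma_r(S)\le sL<1$. In all cases, then, $\Phi(S)=S$ and $\Phi$ is analytic near $S$.

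*Step 3: the chart.* On the tangent space of $\mathcal M_r$ at $S$, define the positive definite form

$$[\xi,\eta]=\langle\xi,\eta\rangle-\langle N,\mathrm{II}_S(\xi,\eta)\rangle=\langle\xi,(I-A)\eta\rangle+K(\xi,\eta).\tag{6}$$

The matrix $X-s\nabla g(X)-\Phi(X)$ is normal at $\Phi(X)$. Differentiating this relation gives

$$[\Phi'\xi,\eta]=\langle\xi,(I-A)\eta\rangle,\qquad[(I-\Phi')\xi,\eta]=K(\xi,\eta).$$

Thus $\Phi'$ is self-adjoint for (6), has spectrum in $(0,1]$, and fixes exactly the vectors tangent to $\mathcal S$.

Parametrize $\mathcal S$ by $S(p)$. Using (6), choose an analytic orthonormal frame $E_i(p)$ of the orthogonal complement of its tangent space. Set $\psi(p,z)=P_r(S(p)+\sum_i z_iE_i(p))$. Taylor expansion in $z$ gives (3). ∎

**Proof of Theorem 2.2.** Every nonzero singular value of a thresholded matrix exceeds $\theta$. A convergent sequence of such matrices therefore eventually has the rank $r$ of its limit. If $r=0$, it is eventually zero. Otherwise the iteration eventually equals $\Phi$. By (3), its $z$-coordinate contracts geometrically, and the error is $O(|z|^2)$. ∎

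## B Proofs for Subsection 2.2

The same rank argument applies to convergent runs of Algorithms 2 and 3. If only finitely many candidates are accepted, $X^t$ eventually equals its limit. We may thus assume $r\ge1$ and, for large $t$, that $X^t,Z^t\in\mathcal M_r$ and

$$Z^{t+1}=\Phi\big(P_r(Z^t+\gamma_t(Z^t-X^{t-1}))\big).\tag{7}$$

The identity $\alpha_t^2-\alpha_t=\alpha_{t-1}^2$ shows that $\nu_t=(1-1/\alpha_t)^{\omega/2}$ is increasing and that $\beta_t\le\nu_t<1$. Also $\alpha_t-\alpha_{t-1}=\frac12+O(1/t)$, so

$$\beta_t=1-\frac3t+O(t^{-3/2}),\qquad\nu_t=1-\frac\omega t+O(t^{-3/2}).\tag{8}$$

Consequently $ct^{-3}\le\pi_t\le Ct^{-\omega}$. For Algorithm 2, $t^3\pi_t$ has a positive limit.

Let $\Gamma_y(\delta)=-\psi'(y)^{-1}\mathcal P\psi''(y)(\delta,\delta)$, and let $b(p,w)$ be the $z$-component of $\Gamma_{(p,0)}((w,0))$. It is quadratic in $w$. Put $J=J(0)$, $|x|_J^2=x^\top(I-J)x$, and

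$$u_t=x_t+\mu_t(z_t-x_{t-1}),\qquad e_t^2=|x_t|_J^2+|z_t-x_{t-1}|^2.$$

Since $x_t\in\{z_t,x_{t-1}\}$, the quantity $e_t$ is comparable to $|z_t|+|x_{t-1}|$.

**Lemma B.1.** *Near $X^*$, under any sequence of acceptances and rejections, (7) satisfies*

$$w_{t+1}=\mu_tw_t+O(|\gamma_t||w_t|^2+e_t^2),\tag{9}$$

$$z_{t+1}=J(p_t)\Big(u_t+\tfrac{\gamma_t(1+\gamma_t)}2\,b(p_t,w_t)\Big)+O\big(|\gamma_t||w_t|^3+e_t(|w_t|+e_t)\big).\tag{10}$$

*Under the rule of Algorithm 2 or 3, there is also $\kappa<1$ with*

$$e_{t+1}\le\kappa e_t+C|\gamma_t||w_t|^2.\tag{11}$$

*If $\mathcal S$ is affine, the last term of (11) can be omitted.*

*Proof.* For $|\gamma|\le1$, Taylor's formula gives

$$\psi(y)+\gamma(\psi(y)-\psi(y-\delta))=\psi(y+\gamma\delta)-\tfrac{\gamma(1+\gamma)}2\psi''(y)(\delta,\delta)+O(|\gamma||\delta|^3).$$

Its rank-$r$ truncation has coordinates $y+\gamma\delta+\frac{\gamma(1+\gamma)}2\Gamma_y(\delta)+O(|\gamma||\delta|^3)$. Take $y=(p_t,z_t)$ and $\delta=(w_t,z_t-x_{t-1})$, and apply (3). This proves (9) and (10).

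Direct expansion gives

$$|Ju|_J^2+|Ju-x|^2=|x|_J^2+(u-x)^\top J(u-x)-u^\top J(I-J)^2u.\tag{12}$$

For $u=x+\mu v$ with $0\le\mu\le1$, the right side is strictly smaller than $|x|_J^2+|v|^2$ unless $x=v=0$. By compactness, the ratio is uniformly below $1$.

Both acceptance rules ensure $g(X^{t+1})\le g(Z^{t+1})$. Hence (3) gives $|x_{t+1}|_J\le(1+o(1))|z_{t+1}|_J$ as the neighborhood shrinks. Combining this with (10) and (12) proves (11).

If $\mathcal S$ is affine, $z_{t+1}$ vanishes whenever $z_t=x_{t-1}=0$. Expanding in these two variables gives $z_{t+1}=J(p_t)u_t+O(e_t(|w_t|+e_t))$, which proves the last claim. ∎

**Proof of Lemma 2.3.** If $|w_t|\le e_t$ for all large $t$, then (11) gives geometric decay. The lemma then holds with $w_\infty=0$.

Otherwise $|w_t|>e_t$ at arbitrarily late times. Since $\mu_t\to1$ and $w_t\to0$, (9) and (11) show that this inequality eventually persists. For $\hat w_t=w_t/\pi_t$, (9) now gives

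$$|\hat w_{t+1}-\hat w_t|\le C(|\gamma_t||w_t|+e_t)|\hat w_t|.$$

For a large $\tau$, put $\Lambda_t=\sum_{i=\tau}^{t-1}|\gamma_i||w_i|$. Summing (11) gives $\sum_{i=\tau}^{t-1}e_i\le C(e_\tau+\Lambda_t)$. Therefore, with $C$ independent of $\tau$,

$$\sum_{i=\tau}^{t-1}|\hat w_{i+1}-\hat w_i|\le\big(\exp(C(e_\tau+\Lambda_t))-1\big)|\hat w_\tau|.\tag{13}$$

Fix $\epsilon>0$ with $\exp(2C\epsilon)\le4/3$, and take $\tau$ so large that $e_\tau\le\epsilon$. We show by induction that $\Lambda_t\le\epsilon$.

If this holds at $t$, then $|\hat w_i-\hat w_\tau|\le|\hat w_\tau|/3$ for $\tau\le i\le t$. So $w_i$ has component at least $|w_i|/2$ in the direction of $\hat w_\tau$. Over the accepted indices, these vectors sum to $\bar p_t-\bar p_{\tau-1}$. At a rejected index,

$$|\gamma_i||w_i|=(\pi_i-\pi_{i+1})|\hat w_i|\le\tfrac43(\pi_i-\pi_{i+1})|\hat w_\tau|.$$

It follows that $\Lambda_{t+1}\le2|\bar p_t-\bar p_{\tau-1}|+\frac43|w_\tau|$. Because the run converges, this is at most $\epsilon$ for all $t$ once $\tau$ is large.

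By (13), $\hat w_t$ converges. Finally, (11) and $\pi_{t+1}/\pi_t\to1$ give $e_t=O(\pi_t^2)$. ∎

**Proof of Theorem 2.4.** Put $b=b(0,w_\infty)$ and $\hat z_t=z_t/\pi_t^2$. By Lemma 2.3 and (10),

$$\hat z_{t+1}=J(2\hat z_t-\hat z_{t-1}+b)+o(1).$$

For an eigenvalue $\rho$ of $J$, both characteristic roots have modulus $\sqrt\rho<1$. Hence $\hat z_t\to(I-J)^{-1}Jb$, and

$$\frac{F(X^t)-F(X^*)}{\pi_t^4}\longrightarrow\frac1{2s}\,b^\top J^2(I-J)^{-1}b.\tag{14}$$

Thus $c_\infty$ exists, and it is positive exactly when $b\ne0$. The affine case follows from Lemma B.1. ∎

**Lemma B.2.** *Fix $t_0\ge2$. Suppose $X^{t_0-1},X^{t_0}\in\mathcal M_r$ lie within a sufficiently small distance $\varepsilon$ of a rank-$r$ local minimizer $X^*$. Continue by (7), accepting every candidate. The iterates stay within $O(\varepsilon)$ of $X^*$, and the limits*

$$X^\infty=\lim X^t\in\mathcal S,\qquad W=\lim\frac{X^t-X^{t-1}}{\pi_t}=\psi'(p_\infty,0)(w_\infty,0)$$

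*exist, with $w_\infty=w_{t_0}/\pi_{t_0}+O(\varepsilon^2)$. Convergence is uniform on a complex neighborhood of the initial data, so both limits are analytic in these data.*

*Proof.* Extend the chart and the iteration holomorphically. The expansions (9) and (10) remain valid. So does (11), because $x_t=z_t$ and (12) applies to real and imaginary parts.

Let $R_t=(|w_t|+e_t)/\pi_t$. After a fixed time we have $\beta_t\ge\kappa$, and then

$$R_{t+1}\le R_t+C\pi_tR_t^2.\tag{15}$$

Up to that time, $R_t=O(\varepsilon)$. Since $\sum\pi_t<\infty$, induction gives $R_t=O(\varepsilon)$ and $p_t=O(\varepsilon)$ for all $t$.

The increments of $p_t$ are $O(\varepsilon\pi_t)$. By (9), those of $w_t/\pi_t$ are $O(\varepsilon^2\pi_t)$. By (11), $e_t=O(\pi_t^2)$ uniformly. All the claims follow. ∎

If $\sigma_r(X^*)>\theta>s\sigma_1(\nabla g(X^*))$, the real iteration in Lemma B.2 coincides with Algorithm 2 and satisfies (2).

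**Proof of Theorem 2.5.** Here $\theta=1$ and $A=D^2$. The Eckart–Young theorem gives $F\ge2$. Equality holds on the ellipse of matrices $S=D^{-1}vv^\top$ with $|v|=1$. On this ellipse,

$$N=-s\nabla g(S)=Dv_\perp v_\perp^\top,\qquad\sigma_1(S)\ge4,\qquad\sigma_1(N)\le\tfrac14.$$

Differentiate with respect to the angle of $v$, oriented so that $v'=v_\perp$. Then

$$S'v=D^{-1}v_\perp,\qquad(\mathcal PS'')v=S''v=-2D^{-1}v.$$

So $\mathcal PS''$ is never parallel to $S'$. Hence $b(p,w)\ne0$ whenever $w\ne0$, and it suffices to produce a nonzero limiting drift.

Center the chart at the point $S$ given by the stated $v$. We have $V^1=X^0$ and $X^0-s\nabla g(X^0)=S+(1+\varepsilon)N$. Thus $X^2=S$, and

$$V^2=S-\varepsilon\beta_2\xi+O(\varepsilon^2),\qquad\xi=\mathcal P(I-A)^{-1}N=(I-A)^{-1}N-\varsigma N.$$

Here $\varsigma=\langle N,(I-A)^{-1}N\rangle/\|N\|_F^2>0$, because $N$ spans the normal space. By (6), the $p$-component of $\xi$ is a nonzero multiple of

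$$[\xi,S']=\langle\xi,(I-A)S'\rangle=\varsigma\langle N,AS'\rangle=\varsigma\,v_\perp^\top D^2v\ne0.$$

Therefore $w_3=c\varepsilon+O(\varepsilon^2)$ with $c\ne0$. Lemma B.2 with $t_0=3$ gives convergence to the ellipse and $W\neq0$. Now apply (14) at the limit. ∎

**Proof of Theorem 2.6.**

*Step 1: reduction to one starting point.* Local convergence and (2) follow from Lemma B.2.

A solution of $DX=Y$ has the form $D^\dagger Y+X'$ with $DX'=0$. Its rank is $q+\mathrm{rank}(X'(I-Y^\dagger Y))$. So $\mathcal S_r$ is the product of a vector space and the manifold of $(n-d)\times(k-q)$ matrices of rank $r-q$. This rank is not maximal, and hence $\mathcal S_r$ is connected.

Apply Lemma B.2 to the iteration (7), with $X^1=X^0$, near every point of $\mathcal S_r$, regardless of $\theta$. We obtain an analytic function

$$B(X^0)=D\,\mathrm{II}_{X^\infty}(W,W)$$

on a connected neighborhood of $\mathcal S_r$ in $\mathcal M_r$.

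In a chart centered at $X^\infty$, differentiate $D\psi(p,0)=Y$ twice. This gives $B=D\psi'(0)(0,b)$. Thus $B\ne0$ implies $b\ne0$. A nonzero analytic function on a connected manifold vanishes only on a null set, so it suffices to prove $B\not\equiv0$.

*Step 2: the drift created from rest.* Fix $S\in\mathcal S_r$. Let $\Pi$ be orthogonal projection onto the tangent space of $\mathcal S_r$. This space consists of the tangent vectors $\tau$ of $\mathcal M_r$ with $D\tau=0$.

Use $\xi=\mathcal P(X-S)$ as coordinates on $\mathcal M_r$. The vector $\tau$ extends to a tangent vector $\tau+\mathrm{II}_S(\xi,\tau)+O(|\xi|^2)$ at $X$, and the correction is normal at $S$.

Let $\xi_t$ and $\eta_t$ be the coordinates of $X^t$ and $V^t$. The residuals of the two truncations are orthogonal to the corresponding tangent spaces. Up to third-order terms, this gives

$$\eta_t=\xi_t+\beta_t(\xi_t-\xi_{t-1}),\qquad\langle\xi_{t+1}-\eta_t,\tau\rangle=-\langle A\eta_t,\mathrm{II}_S(\mathcal J\eta_t,\tau)\rangle,\tag{16}$$

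where $\tau$ is tangent to $\mathcal S_r$ and $\mathcal J=\mathcal P(I-A)$. To first order, $\xi_{t+1}=\mathcal J\eta_t$.

Start from $\xi_0=\xi_1=\varepsilon\xi$, and write $\eta_t=\varepsilon\dot\eta_t+O(\varepsilon^2)$. Divide the recursion for $\Pi(\xi_{t+1}-\xi_t)$ by $\pi_{t+1}$ and sum. Uniform holomorphic convergence lets us pass to the limit in the Taylor coefficients. Since $W$ is tangent to $\mathcal S_r$ at $X^\infty=S+O(\varepsilon)$, we also have $W=\Pi W+O(\varepsilon|W|)$. Therefore $W=\varepsilon^2W_2+O(\varepsilon^3)$, where $W_2=\Pi W_2$ and

$$\langle W_2,\tau\rangle=-\sum_{t\ge1}\pi_{t+1}^{-1}\langle A\dot\eta_t,\mathrm{II}_S(\mathcal J\dot\eta_t,\tau)\rangle.\tag{17}$$

If $\mathcal J\xi=\rho\xi$, then $\dot\eta_t=c_t(\rho)\xi$ for polynomials $c_t$ with $c_1=1$. By (12), these decay geometrically, uniformly on compact subsets of $(0,1)$. Hence

$$\Sigma(\rho,\rho')=\sum_{t\ge1}c_t(\rho)c_t(\rho')/\pi_{t+1}$$

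is continuous on $(0,1)^2$ and positive on the diagonal.

*Step 3: choice of $S$ and $\xi$.* Take an orthonormal basis $f_1,\dots,f_q$ of the column space of $D^\dagger Y$ with $f_i^\top Af_j=0$ for $i\ne j$. Put $a_*=f_1^\top Af_1$. Since $f_1\perp\ker D$, some eigenvector $x$ of $A$ has eigenvalue $a_1\in(0,a_*]$ and satisfies $x^\top f_1\ne0$.

Choose $\phi\in(0,\pi/2)$ so that $a_2=a_*\cos^2\phi$ is slightly below $a_1$. With $\rho_i=1-a_i$, we then have $\Sigma(\rho_1,\rho_2)>0$.

The bounds on $r$ provide orthonormal vectors $h_0,\dots,h_{r-q}\in\ker D$ and $y_0,\dots,y_{r-q}\in\ker Y$. Set

$$S=D^\dagger Y+(h_0\tan\phi+h_1\sec\phi)f_1^\top D^\dagger Y+\sum_{i=1}^{r-q}h_iy_i^\top,\qquad u=f_1\cos\phi+h_0\sin\phi.$$

Then $S\in\mathcal S_r$, and its column space is spanned by $u,f_2,\dots,f_q,h_1,\dots,h_{r-q}$. Moreover, $Sy_0=0$ and $S^\dagger h_1=y_1$. Some vector in the row space of $Y$ is mapped by $S$ to $u+h_1$. Hence $\tilde y=S^\dagger u$ satisfies $\tilde y^\top y_1=-1$.

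The vector $u'=Au-a_2u$ is orthogonal to the column space of $S$, and $x^\top u'=(a_1-a_2)x^\top u\ne0$.

Take $\xi=\xi'+\xi''$, where $\xi'=xh_1^\top S$ and $\xi''=uy_0^\top$. These are eigenvectors of $\mathcal J$ with eigenvalues $\rho_1$ and $\rho_2$. The normal part of $A\dot\eta_t$ is $c_t(\rho_2)u'y_0^\top$. For $\tau$ tangent to $\mathcal S_r$, (5) gives

$$\langle u'y_0^\top,\mathrm{II}_S(\xi',\tau)\rangle=(x^\top u')\,h_1^\top\tau y_0,\qquad\langle u'y_0^\top,\mathrm{II}_S(\xi'',\tau)\rangle=-a_2\sin\phi\;h_0^\top\tau\tilde y.$$

Both $h_1y_0^\top$ and $h_0\tilde y^\top$ are tangent to $\mathcal S_r$. So (17) yields $W_2=c'h_1y_0^\top+c''h_0\tilde y^\top$, with

$$c'=-\rho_1(x^\top u')\Sigma(\rho_1,\rho_2)\ne0,\qquad c''=\rho_2a_2\sin\phi\;\Sigma(\rho_2,\rho_2)\ne0.$$

Using (5) once more,

$$D\,\mathrm{II}_S(W_2,W_2)=-2c'c''D(h_0-u\sin\phi)y_0^\top=2c'c''\sin\phi\cos\phi\;Df_1y_0^\top\ne0.$$

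This is the coefficient of $\varepsilon^4$ in $B$, so $B\not\equiv0$. ∎

## C Proofs for Subsection 2.3

**Proof of Theorem 2.7.** By Lemma 2.3 and (3), the error is $O(\pi_t^4)=O(t^{-4\omega})$. The affine case follows from Lemma B.1. ∎

For the lower bound, fix $m$ and $\omega$, and put $\chi=\omega+(3-\omega)/m>1$. We have $s=1/2$ and $\lambda=\theta=1$. The *schedule with switching time $T$* accepts $Z^t$ exactly when $t\le T$ or $m$ divides $t-T$. We first impose this schedule, and then make Algorithm 3 follow it.

Fix a run from Theorem 2.5, called the *main block*. Take $\varepsilon$ small enough that its iterates, intermediate matrices and limit lie in the open set

$$\mathcal O=\{X\in\mathbb R^{2\times2}:\sigma_1(X)>3,\ \sigma_2(X)<1,\ s\sigma_1(\nabla g(X))<1\}.$$

**Lemma C.1.** *For all large $T$, the scheduled run of the main block stays in $\mathcal O$ and converges to the ellipse of minimizers, on which $g=1$. Moreover:*

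*(a) For $t\ge T$ we have $0\le g(Z^t)-1\le CT^{-12}$, with $C$ independent of $T$. For fixed $T$, $g(X^t)-1=\Theta(t^{-4\chi})$.*

*(b) For $t\ge T+T^{1/4}$ we have $g(Z^t)<g(X^{t-1})$ if $m$ divides $t-T$, and $g(Z^t)>g(X^{t-1})$ otherwise.*

*Proof.* Center the chart at the limit of the unscheduled run of Algorithm 2. For that run, $b=b(0,w_\infty)\ne0$. All constants below are independent of $T$, and $o(1)$ refers to $T\to\infty$. By (8), for $t\ge T$,

$$\pi_t=\Theta\big(T^{-3}(T/t)^\chi\big),\qquad\pi_t=O(T^{-2}t^{-1}),\qquad\sum_{t\ge T}\pi_t=O(T^{-2}).$$

*Step 1: stability.* Put $t_j=T+jm$ and $y_j=(z_{t_j},x_{t_j-1})$. A period consists of one step with $\gamma_t=1+o(1)$ and $m-1$ steps with $\gamma_t=o(1)$. By (10), its limiting linear action on $y_j$ is

$$M=\begin{pmatrix}2J^m&-J^m\\I&0\end{pmatrix}.$$

Its spectral radius is below $1$, so we may choose a norm with $\|M\|<1$. In a small neighborhood, $m$ applications of (9) and (10) give, for some $\kappa<1$,

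$$\|y_{j+1}\|\le\kappa\|y_j\|+C|w_{t_j}|^2,\qquad\Big|w_{t_{j+1}}-\frac{\pi_{t_{j+1}}}{\pi_{t_j}}w_{t_j}\Big|\le C(|w_{t_j}|+\|y_j\|)^2.$$

As in (15), $R_j=(|w_{t_j}|+\|y_j\|)/\pi_{t_j}$ satisfies $R_{j+1}\le R_j+C\pi_{t_j}R_j^2$. Initially $R_0=O(1)$, $p_T=O(T^{-2})$ and $y_0=O(\pi_T^2)$. Induction therefore gives, for all $t\ge T$,

$$p_t=O(T^{-2}),\qquad\hat w_t=w_t/\pi_t=w_\infty+o(1),\qquad e_t=O(\pi_t^2).$$

Both $p_t$ and $\hat w_t$ change by $O(\pi_t)$ per step. This proves convergence, containment in $\mathcal O$, and the first part of (a).

*Step 2: the transient disappears.* Put $\hat y_j=y_j/\pi_{t_j}^2$ and $\delta_j=T^{-1/2}t_j^{-1}$. Substitute (8) into (10), and freeze $p_t$ and $\hat w_t$ over one period. The errors are $O(t_j^{-3/2}+\pi_{t_j})=O(\delta_j)$, so

$$\hat y_{j+1}=M_j\hat y_j+f_j+O(\delta_j).$$

Here $M_j$ and $f_j$ are values of fixed smooth functions of $(p_{t_j},\hat w_{t_j},1/t_j)$. At $(0,w_\infty,0)$, these functions equal $M$ and $(J^mb,0)$.

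Hence $\|M_j\|\le\kappa$ for large $T$, and the fixed points $\bar y_j=(I-M_j)^{-1}f_j$ change by $O(\delta_j)$ per period. It follows that

$$\|\hat y_j-\bar y_j\|\le C(\kappa^j+\delta_j).$$

Once $t_j\ge T+T^{1/4}-m$, we have $\kappa^j\le\delta_j$. With $\bar b=(I-J^m)^{-1}b\ne0$, we then obtain

$$\hat y_{j+1}-\hat y_j=O(\delta_j),\qquad\hat y_j=(J^m\bar b,J^m\bar b)+o(1).$$

*Step 3: the comparisons.* By (3), the ratio $(g(Z^{t_j})-1)/\pi_{t_j}^4$ is now bounded above and away from zero. This completes (a). Over one period the ratio changes by $O(T^{-1/2}/t_j)$, whereas $\pi_{t_{j+1}}/\pi_{t_j}\le1-2/t_j$. Thus $g(Z^{t_{j+1}})<g(Z^{t_j})$.

For $1\le i<m$, (10) gives $z_{t_j+i}/\pi_{t_j}^2=J^i\bar b+o(1)$. Since $|J^i\bar b|_J>|J^m\bar b|_J$, we have $g(Z^{t_j+i})>g(Z^{t_j})$. This proves (b). ∎

The auxiliary blocks are scalars with loss $a(\,\cdot-y)^2$. From here on, $z_t,x_t,u_t$ denote their offsets from $y$, normalized so that $z_1=x_1=x_0=1$. Put $v_t=x_{t-1}-z_t$. Without projection or thresholding, (4) becomes

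$$u_t=x_t-\mu_tv_t=z_t-\gamma_tv_t,\qquad z_{t+1}=(1-a)u_t,\qquad v_{t+1}=(1-a)\mu_tv_t+ax_t.\tag{18}$$

**Lemma C.2.** *(a) Fix a schedule and a horizon $T'$. For small $a>0$ we have $z_1>\dots>z_{T'}$, and all these values tend to $1$ as $a\to0$.*

*(b) Let $T=T(a)$ be the first time that $x_T\le0$ when every candidate is accepted. Use the schedule with this switching time, and set $\ell=m\lceil a^{-1/4}\rceil$ and $T'=T+\ell$. For small $a>0$,*

$$a^{-1/2}\le T\le a^{-1},\qquad v_T\ge4a,\qquad v_T>v_{T+1}>\dots>v_{T'}\ge0.99\,v_T.$$

*Moreover, $|z_t|,|u_t|\le1$ for $t\le T'$.*

*Proof.* (a) By (18), $v_t=ah_t+O(a^2)$, where $h_1=0$ and $h_{t+1}=\mu_th_t+1$. Since $\mu_t\le\nu_t$ and $\nu_t$ increases, induction gives $0\le h_t<1/(1-\nu_t)$. As $\gamma_t\ge\nu_t-1$,

$$z_t-z_{t+1}=\gamma_tv_t+au_t=a(1+\gamma_th_t)+O(a^2)>0.$$

(b) Up to time $T$ we have $0\le v_t\le a(t-1)$. Thus $1-x_t\le at^2/2$, which gives the lower bound on $T$.

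For $t+1<T$, the ratio $\varrho_t=v_t/x_t$ satisfies $\beta_t\varrho_t<1$ and

$$\varrho_{t+1}=\frac1{(1-a)(1-\beta_t\varrho_t)}-1\ge a+\beta_t\varrho_t+(\beta_t\varrho_t)^2\ge\max\{a,\ (1+2\sqrt a)\beta_t\varrho_t\}.$$

For $t\ge5a^{-1/2}$, the growth factor is at least $1+\sqrt a$. Hence $T=O(a^{-1/2}\log(1/a))$.

The $v_t$ with $t\le T$ sum to at least $1$, and those with $t\le a^{-1/2}$ sum to at most $1/2$. So $v_t\ge1/(2T)$ for some $t\in(a^{-1/2},T]$. By (18),

$$v_T\ge(1-a)^T\frac{\pi_T}{\pi_t}v_t\ge\frac{c\sqrt a}{\log^4(1/a)}\ge4a.$$

On $[T,T']$, as long as the $v_t$ remain in $(0,v_T]$, we have $-(\ell+1)v_T\le x_t\le0$. Therefore

$$0<v_t-v_{t+1}\le\big(4/T+a(\ell+2)\big)v_T.$$

Over $\ell$ steps the total decrease is $O(a^{1/4})v_T$, which proves the claim about $v_t$ by induction. Finally, $z_t$ and $u_t$ lie in $[-(\ell+2)v_T,1]$, and $(\ell+2)v_T\le(\ell+2)aT\to0$. ∎

**Proof of Theorem 2.8.** We take the direct sum of the main block and two kinds of scalar blocks. A scalar loss $a(\,\cdot-y)^2$ contributes the diagonal entry $\sqrt a$ to $D$ and $\sqrt a\,y$ to $Y$.

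*Step 1: a brake that forces rejections.* Take $a$ small, with $T,\ell,T'$ as in Lemma C.2(b). Then Lemma C.1 applies, and $\ell\ge T^{1/4}$. Set

$$R=4/v_T,\qquad y=-1-Rz_{T'},$$

and add one block with loss $a(\,\cdot-y)^2$ and initial entry $y+R$. Before thresholding, its scheduled candidates are $\tilde z_t=y+Rz_t$.

Put $\tau=T'-m$. Then $\tilde z_\tau=-1+Rv_{T'}\in[2.96,3]$. For $t\le\tau$ we have $z_t\ge z_\tau-0.01v_T$. For $\tau<t<T'$ we have $z_t=z_\tau-v_t<z_{T'}$. Thus

$$\tilde z_t>2\quad(t\le\tau),\qquad\tilde z_t<-1\quad(\tau<t<T'),\qquad\tilde z_{T'}=-1.$$

The brake is therefore deleted exactly at time $T'$.

For $t<T'$, its entry in $U^t$ is $\tilde z_{t+1}+aRu_t$. This has absolute value above $1$, because $aR|u_t|\le1$ and $u_t<0$ for $t\ge\tau$. Its entry in $U^{T'}$ is $-\beta_{T'}\tilde z_\tau$, which has absolute value below $3$. Also $0<y\le4(\ell+1)$, so $ay<1$ and $ay^2<1$ for small $a$.

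For $T<t<T'$ we have $x_{t-1}\le0$. The brake's loss at $Z^t$ then exceeds its loss at $X^{t-1}$ by

$$aR^2(z_t^2-x_{t-1}^2)\ge aR^2v_t^2\ge15a.\tag{19}$$

*Step 2: timers that force acceptances.* Choose an integer $n'$ larger than $1$ plus the maximum combined loss of the main block and the brake at the scheduled candidates up to time $T'$.

Let $z'_t$ solve (18) under the same schedule, with a parameter $a'$. For each scheduled acceptance time $j\in[2,T']$, add $n'$ blocks with loss $a'(\cdot)^2$ and initial entry $1/z'_j$. By Lemma C.2(a), sufficiently small $a'$ gives the following properties:

- These blocks are deleted exactly at time $j$.
- Their entries in $U^t$ equal $z'_{t+1}/((1-a')z'_j)>1$ for $t<j$.
- Their entries in $U^j$ have absolute value at most $\beta_j/z'_j<1$, and their later entries vanish.
- The combined loss of all timers is always below $a$.

*Step 3: Algorithm 3 follows the schedule.* We argue by induction on $t$. At $t=1$ the support projection changes nothing.

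For $t\ge2$ with $t\ne T'$, exactly $\mathrm{rank}(Z^t)$ singular values of $U^t$ exceed $1$. They are the top singular value of the main block and those of the scalar blocks not yet deleted. For $t=T'$, we have $\mathrm{rank}(Z^t)=1$, and only the main block has a singular value above $3$.

In either case, the projection truncates the main block to rank one, keeps the surviving scalars, and sets the deleted scalars to zero. The gradient step and thresholding act blockwise. Deleted scalars stay zero, since $ay<1$. Hence $Z^{t+1}$ is the scheduled candidate. It remains to check the decision:

- At a scheduled acceptance up to time $T'$, the rank falls by at least $n'$, while the loss rises by less than $n'$. The candidate is accepted.
- At a scheduled rejection before $T'$, the rank is unchanged. The brake adds at least $15a$ by (19). The other blocks save at most $a+CT^{-12}\le a+Ca^6$. The candidate is rejected.
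- After $T'$, all scalar blocks are zero, and Lemma C.1(b) gives the scheduled decision.

*Step 4: the limit and the rate.* By Lemma C.1, the run converges to a matrix $X^*$ with $F(X^*)=2+ay^2$, and its error is $\Theta(t^{-4\chi})$. Since $D$ is invertible, the Eckart–Young theorem gives

$$\min F=\sum_i\min\{\sigma_i(Y)^2,1\}=2+ay^2.$$

Thus $X^*$ is a global minimizer. For small $a$ and $a'$ we have $L=1/8$. Condition (2) holds in the main block by the definition of $\mathcal O$, in the brake because $aR\le1$ and $ay<1$, and in the timers because $a'$ is small. Since $4\chi=4\omega+4(3-\omega)/m$, the theorem follows. ∎
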